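# The Price of Stable Training for Regularized Two-Layer ReLU Networks: a Sharp Width Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer ReLU network trained with weight decay on $n$ samples needs at most $n+1$ neurons to reach the global optimum. The optimal predictor, however, can jump under arbitrarily small changes of the data. We determine how many neurons are needed to train to arbitrary accuracy without such jumps. For inputs in dimension $d$ and $r=\min\{n,d\}$, the answer is $nr-r(r-1)/2$, up to an additive error of $2n$. It is therefore asymptotic to $nd$ when $1\ll d\ll n$, and to $n^2/2$ when $d\ge n$. Below this width, every algorithm with inverse-polynomial optimization error has an inverse-polynomial jump in its predictions, whatever its running time. Above it, the weights themselves can be chosen as a Lipschitz function of the data, and doubling the width makes the Lipschitz constant polynomial. If only the labels vary, $n+1$ neurons suffice.

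## 1 Introduction

Consider $n\ge2$ samples, with inputs stored as the rows of $X\in\mathbb R^{n\times d}$ and labels $y\in\mathbb R^n$. A network of width $m$ is a list of neurons $\theta=(u_j,\alpha_j)_{j=1}^m\in\Theta_m=(\mathbb R^d\times\mathbb R)^m$. It computes $f_\theta(x)=\sum_j\alpha_j\sigma(\langle x,u_j\rangle)$, where $\sigma(z)=\max\{z,0\}$. Training with weight decay $\beta>0$ means minimizing

$$
\mathcal L_{X,y}(\theta)=\tfrac12\|f_\theta(X)-y\|^2+\beta R(\theta),\qquad R(\theta)=\tfrac12\sum_{j=1}^m\big(\|u_j\|^2+\alpha_j^2\big).\tag{1}
$$

We write $\mathcal P^*(X,y)$ for the optimal value over all widths.

For a single data set, the role of the width is well understood. With $n+1$ neurons, the value $\mathcal P^*$ is attained and every network is joined to an optimal one by a path of non-increasing loss. Neither fact says how the resulting predictor depends on the data. This matters when inputs are measured with small errors, or when one differentiates through training. Moreover, many algorithms are continuous in the data by construction, so they can only reach solutions that vary continuously.

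We study the following question.

> What is the smallest width at which (1) can be solved to arbitrary accuracy, with predictions that depend continuously on the training data?

We show that, up to $O(n)$, it is

$$
D=nr-\frac{r(r-1)}2,\qquad r=\min\{n,d\}.\tag{2}
$$

This is the number of degrees of freedom of the Gram matrix $XX^\top$.

### 1.1 Prior and related work

The bound of $n+1$ neurons follows from Carathéodory's theorem, once (1) is written as a convex problem over measures (Rosset et al., 2007; Bach, 2017). Pilanci & Ergen (2020) gave a finite convex formulation. Wang et al. (2022) showed that all optimal networks arise from its solutions by permuting and splitting neurons. Descent paths at linear width were constructed by Haeffele & Vidal (2017) and Wang et al. (2022), and Kim et al. (2025) proved that all sublevel sets are connected at width $n+1$. Boursier et al. (2025) showed that gradient methods can fail at much larger widths. Our lower bound concerns all algorithms.

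Known positive results on stability require additional hypotheses. Mishkin & Pilanci (2023) gave conditions for continuity of the regularization path, together with local sensitivity results. El Harzli et al. (2026) gave sufficient conditions for the stability of minimum-norm deep interpolators.

Several negative results are also known. Xu et al. (2012) used ties between redundant features to show that sparse algorithms such as the Lasso are not uniformly stable. Kainen et al. (2001) ruled out continuous near-best approximation by networks on all of $L_p$. Heintz et al. (2022) ruled out continuously differentiable exact training, for certain smooth activations, when samples outnumber parameters. Yarotsky (2024) found a Borsuk–Ulam obstruction to gradient flow, also for underparameterized models.

These works leave open whether a fixed amount of overparameterization removes the instability, and how much is needed. To our knowledge, no superlinear lower bound was known for the question above, nor any upper bound independent of the accuracy. The direct approach discretizes the neurons and adds a strictly convex penalty. It gives a bound that is exponential in $r$ and diverges as the accuracy improves.

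### 1.2 Summary of contributions

In Section 2, we define stable training and state the threshold (Theorem 1).

In Section 3, we give the lower bound (Theorem 2). We construct a data set with a large optimal set and perturb its inputs. A fixed-point argument then forces any stable algorithm to return a network with at least $D-2n$ neurons.

In Section 4, we give a Lipschitz training rule at every width above $D+n$ (Theorem 3). It solves a randomly perturbed convex program whose solution is sparse for all data sets at once.

### 1.3 Notations

We write $[m]=\{1,\dots,m\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $e_l$ is a standard basis vector. The space of data sets is

$$
\mathcal D=\{(X,y):\ \|x_i\|\le1,\ |y_i|\le1\text{ for all }i\}.
$$

Both $\mathcal D$ and $\Theta_m$ carry the Euclidean distance. The constants $C$, $c_0$ and those hidden in $O(\cdot)$ are absolute.

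## 2 Training rules and stable training rules

**Definition 1 (Training rules).** A *training rule* of width $m$ is any map $\mathcal A:\mathcal D\to\Theta_m$. It is *$\varepsilon$-optimal* if $\mathcal L_{X,y}(\mathcal A(X,y))\le\mathcal P^*(X,y)+\varepsilon$ throughout $\mathcal D$.

**Definition 2 (Stability).** A rule is *stable* if $(X,y)\mapsto f_{\mathcal A(X,y)}(x)$ is continuous for each test point $x$. The *stable width* $m_{\rm st}$ is the least $m$ such that a stable $\varepsilon$-optimal rule of width $m$ exists for every $\varepsilon>0$.

This requirement is weak. It imposes no modulus of continuity, and it lets the rule reorder its neurons discontinuously. It concerns small perturbations of the samples, whereas the notion of Bousquet & Elisseeff (2002) concerns the removal or replacement of a sample.

A positive tolerance is necessary, as the next example shows.

**Example 1.** Let $\beta<1$, $y=(1,1)$ and $x_{1,2}=(\pm\sin\vartheta,\cos\vartheta)$, with $\vartheta$ near $\pi/3$. The tie at $\vartheta=\pi/3$ appears in Kim et al. (2025). Every network satisfies

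$$
f_\theta(x_1)+f_\theta(x_2)\le\max\{1,2\cos\vartheta\}\,R(\theta).
$$

Equality requires each nonzero neuron to point along a longest vector among $x_1$, $x_2$ and $x_1+x_2$. The resulting lower bound on (1) is attained, so all optimal networks have this form.

For $\vartheta<\pi/3$, they predict $0$ at the point $(1,0)$. For $\vartheta>\pi/3$, they compute $(1-\beta)(\sigma(\langle x_1,x\rangle)+\sigma(\langle x_2,x\rangle))$ and predict $(1-\beta)\sin\vartheta$ there. Thus exact training is unstable at every width.

Our main result is the following.

**Theorem 1.** For all $n\ge2$, $d\ge3$ and $0<\beta\le1/8$,

$$
D-2n\ \le\ m_{\rm st}\ \le\ D+n+1.
$$

The same bounds hold if stability is replaced by Lipschitz continuity of the weights.

Since $D\ge nr/2$, we have $m_{\rm st}=(1+O(1/r))D$. Compared with the $n+1$ neurons that suffice for optimality alone, stability costs a factor of order $\min\{n,d\}$.

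## 3 Instability of narrow networks

Let $d\ge3$, and set

$$
k=\min\{d-2,\ n-1\},\qquad T=nk-\frac{k(k+1)}2.
$$

**Theorem 2.** There is a constant $C$ with the following property. Let $0<\beta\le1/8$, and let $\mathcal A$ be a $\beta n^{-C}$-optimal rule of width $m<T$. Then there is a test point $x$ with $\|x\|\le1$, and there are arbitrarily close pairs of data sets in $\mathcal D$, such that

$$
\big|f_{\mathcal A(X,y)}(x)-f_{\mathcal A(X',y')}(x)\big|\ge n^{-C}.
$$

In particular, $\mathcal A$ is not stable.

We describe the construction here and give the proof in Appendix A.2. For convenience, we work in dimension $k+2$, with data sets in $2\mathcal D$ and $\beta\le1/2$. A rescaling recovers the stated setting.

### 3.1 A data set with many optimal neurons

Let $B=n-1-k$ and $c=1/\sqrt{10k}$. For $t\in\{0,\dots,B\}$ and $\xi\in\{0,1\}^k$, define

$$
p_t=\sqrt{\tfrac9{10}}\Big(\cos\frac t{2n},\ \sin\frac t{2n}\Big),\qquad w(t,\xi)=\big(p_t,\ c(2\xi-\mathbf 1)\big)\in\mathbb R^{k+2}.
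$$

These unit vectors form a grid $\mathcal G$, the product of a discrete arc and a cube. We take as inputs one corner of the grid and the steps between neighboring grid points:

$$
x_0=w(0,0),\qquad x_b=(p_b-p_{b-1},\,0)\ \ (b\in[B]),\qquad x_{B+l}=(0,\,2c\,e_l)\ \ (l\in[k]).
$$

These $n$ vectors have norm at most one. They form the rows of a matrix $X_0$. For $w=w(t,\xi)$, let

$$
S(w)=\{0\}\cup[t]\cup\{B+l:\xi_l=1\}.
$$

Finally, set $g=1/(10n^2)$ and $h(v)=\sum_{i=0}^{n-1}\sigma(\langle x_i,v\rangle)$.

**Lemma 1.**

1. For $w\in\mathcal G$, we have $\langle x_i,w\rangle\ge g$ if $i\in S(w)$, and $\langle x_i,w\rangle\le-g$ otherwise. Moreover, $h(w)=1$.
2. Every unit vector $v$ satisfies $0\le h(v)\le1-\frac g4\operatorname{dist}(v,\mathcal G)^2$.

Thus $h$ is a dual certificate for which all grid neurons are tied. It is the support function of a zonotope, a view of the dual problem developed by Wang & Pilanci (2023). Kim et al. (2025) also use dual certificates to design data sets with non-unique solutions.

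For a nonnegative measure $\mu$ on $\mathcal G$, let $f_\mu(x)=\sum_w\mu(w)\sigma(\langle x,w\rangle)$. Let $G(\mu)$ be the matrix of its gradients at the training inputs, with rows

$$
G_i(\mu)=\nabla f_\mu(x_i)=\sum_{w:\ i\in S(w)}\mu(w)\,w.
$$

We single out the subset

$$
\mathcal C=\{w(t,e_l):0\le t\le B,\ l\in[k]\}\ \cup\ \{w(0,e_l+e_{l'}):l<l'\}.
$$

It has $(B+1)k+\binom k2=T$ elements. Let $\mu^\circ$ be the uniform probability measure on $\mathcal C$, and write $f^\circ=f_{\mu^\circ}$ and $G^\circ=G(\mu^\circ)$.

The values of $f^\circ$ on the data can be matched with $n$ grid neurons. Matching its gradients takes $T$.

**Lemma 2.** There is a constant $c_0\in(0,1]$ such that every nonnegative measure $\mu$ on $\mathcal G$ with $\|G(\mu)-G^\circ\|\le c_0n^{-6}$ gives positive mass to each point of $\mathcal C$.

### 3.2 Perturbing the inputs

For a small matrix $\Delta$, consider the data set

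$$
X_\Delta=X_0+\Delta,\qquad y_\Delta=f^\circ(X_\Delta)+\beta\mathbf 1.\tag{3}
$$

To first order, this perturbation breaks the ties in favor of networks with large $\langle\Delta,G(\mu)\rangle$. The gradients can be read from predictions through the finite differences

$$
\Gamma(f)_{il}=\frac{f(x_i+ge_l)-f(x_i)}g,\qquad 0\le i<n,\quad l\in[k+2].
$$

Indeed, Lemma 1 gives $\Gamma(f_\mu)=G(\mu)$. The next result extends both observations to arbitrary near-optimal networks.

**Proposition 1.** Let $K=7g^{-4}$ and $\|\Delta\|\le\tau\le g/2$. Suppose that $\theta\in\Theta_m$ has loss at most $\mathcal P^*+\beta\tau^2$ on the data set (3). Then some nonnegative measure $\mu$ on $\mathcal G$ with at most $m$ atoms satisfies

$$
\langle\Delta,\ G^\circ-G(\mu)\rangle\le K\tau^2,\qquad \|\Gamma(f_\theta)-G(\mu)\|\le K\sqrt\tau.
$$

Now imagine an adversary who sees the trained predictor $f$ and chooses $\Delta$ in the direction of $G^\circ-\Gamma(f)$. If the rule is stable, Brouwer's theorem gives a fixed point of this interaction. At that point, Proposition 1 forces $G(\mu)\approx G^\circ$, and Lemma 2 forces $m\ge T$.

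Theorem 2 applies, for instance, to a fixed number of gradient steps with a continuous surrogate for $\sigma'$, and to any continuous hypernetwork that maps data to weights. Restarts do not reduce the total number of neurons that such methods need.

**Corollary 1.** Let $0<\beta\le1/8$, and let $\mathcal A_1,\dots,\mathcal A_J:\mathcal D\to\Theta_m$ be continuous. Suppose that on every data set, at least one of them has loss at most $\mathcal P^*+\frac12\beta n^{-C}$, with $C$ as in Theorem 2. Then $Jm\ge T$.

These are worst-case statements. For a randomized algorithm they apply to each seed. They do not exclude success with high probability on a data set fixed in advance.

## 4 A Lipschitz training rule

**Theorem 3.** Let $\beta,\varepsilon\in(0,1]$ and $m>D+n$. There is an $\varepsilon$-optimal rule $\mathcal A:\mathcal D\to\Theta_m$ with Lipschitz constant at most

$$
\Big(\frac n{\beta\varepsilon}\Big)^{Cm/(m-D-n)}.
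$$

If $X$ is fixed and only $y$ varies, the same statement holds with $D$ replaced by $0$.

At width $2(D+n)$, the Lipschitz constant is polynomial in $n$, $1/\beta$ and $1/\varepsilon$, and does not depend on $d$. The theorem makes no claim about running time: the rule solves a convex program of exponential size.

The construction, given in Appendix A.3, starts from a finite dictionary of neurons whose outputs on the data depend only on $XX^\top$. We perturb the cost of each dictionary element at random, once and for all, and add a small quadratic penalty. Every element used by the minimizer is then nearly tied for the best dual score. These scores depend on $D+n$ parameters, so a union bound limits the number of ties on all data sets simultaneously. We use the following estimate, due to Miller et al. (2015).

**Lemma 3.** Let $b_1,\dots,b_N$ be real numbers and $E_1,\dots,E_N$ independent standard exponential variables. The probability that more than $m$ of the numbers $b_a+E_a$ lie within $p$ of their maximum is at most $p^m$.

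It remains to place the selected elements in $m$ numbered neurons as the support changes. We use the fact that a neuron can be split into parallel copies at no cost (Wang et al., 2022). The copies are allocated by a continuous version of systematic sampling (Madow, 1949).

**Lemma 4.** For every $\nu>0$, there are functions $t_{ja}:\mathbb R_{\ge0}^N\to\mathbb R_{\ge0}$, for $j\in[m]$ and $a\in[N]$, with the following properties.

1. For each $j$ and $\mu$, at most one of the numbers $t_{ja}(\mu)$ is nonzero.
2. We have $\sum_jt_{ja}(\mu)\le\mu_a$. Equality holds if $\mu_a\ge\nu$ and $\mu$ has at most $m$ nonzero entries.
3. If $\|\mu\|_1,\|\mu'\|_1\le A$, then $\sum_a|t_{ja}(\mu)-t_{ja}(\mu')|\le(2+4mA/\nu)\|\mu-\mu'\|_1$.

## A Proofs of main results

### A.1 Proof of Proposition 1

**Part 1: Comparison with $f^\circ$.** Let $\theta^\circ$ have the neurons $(w/\sqrt T,1/\sqrt T)$ for $w\in\mathcal C$. It computes $f^\circ$, and its loss on (3) is $n\beta^2/2+\beta$. By Lemma 1,

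$$
\sum_if^\circ(x_i+\Delta_i)=1+\langle\Delta,G^\circ\rangle.
$$

Expanding the square in (1) therefore gives

$$
\mathcal L(\theta)-\mathcal L(\theta^\circ)=\tfrac12\|f_\theta(X_\Delta)-f^\circ(X_\Delta)\|^2+\beta\Big(R(\theta)-\sum_if_\theta(x_i+\Delta_i)+\langle\Delta,G^\circ\rangle\Big).
$$

The left side is at most $\beta\tau^2$. Hence

$$
R(\theta)-\sum_if_\theta(x_i+\Delta_i)+\langle\Delta,G^\circ\rangle\le\tau^2.\tag{4}
$$

We also have $R(\theta)\le\mathcal L(\theta)/\beta\le n\beta/2+1+\tau^2\le2n$.

**Part 2: Rounding to the grid.** For each neuron with $\alpha_ju_j\ne0$, put

$$
\pi_j=|\alpha_j|\|u_j\|,\qquad v_j=u_j/\|u_j\|,\qquad s_j=\operatorname{sign}\alpha_j.
$$

Then $\sum_j\pi_j\le R(\theta)\le2n$. Let $w_j$ be a grid point nearest to $v_j$, and let $\mu$ be the sum of the point masses $\pi_j$ at $w_j$. Set $\rho_j=\|v_j-w_j\|$ if $s_j=1$, and $\rho_j=2$ if $s_j=-1$. In both cases,

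$$
s_jh(v_j)\le1-\tfrac g4\rho_j^2,\qquad |s_j\sigma(\langle x,v_j\rangle)-\sigma(\langle x,w_j\rangle)|\le\rho_j\|x\|.\tag{5}
$$

We compare the two quantities

$$
I_j=s_j\sum_i\big[\sigma(\langle x_i+\Delta_i,v_j\rangle)-\sigma(\langle x_i,v_j\rangle)\big],\qquad I_j'=\sum_{i\in S(w_j)}\langle\Delta_i,w_j\rangle.
$$

Suppose first that $\rho_j\le g/2$. Then $s_j=1$, and both arguments of $\sigma$ lie within $g$ of $\langle x_i,w_j\rangle$. Lemma 1 gives $I_j=\sum_{i\in S(w_j)}\langle\Delta_i,v_j\rangle$, so $|I_j-I_j'|\le\sqrt n\,\tau\rho_j$. If instead $\rho_j>g/2$, we use $|I_j|,|I_j'|\le\sqrt n\,\tau$. In either case,

$$
|I_j-I_j'|\le\frac{4\sqrt n\,\tau}g\rho_j\le\frac g8\rho_j^2+\frac{32n\tau^2}{g^3}.
$$

Combining this with (5), multiplying by $\pi_j$ and summing, we obtain

$$
\sum_if_\theta(x_i+\Delta_i)\le R(\theta)-\frac g8\sum_j\pi_j\rho_j^2+\langle\Delta,G(\mu)\rangle+\frac{64n^2\tau^2}{g^3}.
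$$

Since $n^2=1/(10g)$, inequality (4) yields

$$
\frac g8\sum_j\pi_j\rho_j^2+\langle\Delta,G^\circ-G(\mu)\rangle\le K\tau^2.\tag{6}
$$

This proves the first claim.

**Part 3: Finite differences.** We have $\|G^\circ-G(\mu)\|\le\sqrt n(2n+1)\le1/g$. Using (6) and $\tau\le g/2$,

$$
\sum_j\pi_j\rho_j^2\le\frac8g\Big(K\tau^2+\frac\tau g\Big)\le32g^{-4}\tau.
$$

By Cauchy–Schwarz, $E:=\sum_j\pi_j\rho_j\le8g^{-2}\sqrt{n\tau}$. By (5), $|f_\theta(x)-f_\mu(x)|\le E\|x\|$. Each of the $n(k+2)\le2n^2$ entries of $\Gamma(f_\theta)-\Gamma(f_\mu)$ thus has absolute value at most $3E/g$. It follows that

$$
\|\Gamma(f_\theta)-G(\mu)\|\le5nE/g\le40n^{3/2}g^{-3}\sqrt\tau\le K\sqrt\tau.\qquad\blacksquare
$$

### A.2 Proof of Theorem 2

**Part 1: Normalization.** The loss on $(X/2,y/2)$ with parameter $\beta$ is one quarter of the loss on $(X,y)$ with parameter $4\beta$. We may therefore work on $2\mathcal D$ with $\beta\le1/2$, and the ratio of the tolerance to $\beta$ is unchanged. By homogeneity, test points of norm at most $2$ are also allowed, at the cost of a factor $2$ in the jump.

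If $d>k+2$, we pad all inputs and test points with zeros. Deleting the extra coordinates of the neurons preserves these predictions and does not increase the loss. So we may assume $d=k+2$.

Set

$$
\delta=c_0n^{-6},\qquad\tau=\Big(\frac{\delta^2}{12K}\Big)^2.
$$

Then $\tau\le g/2$, and $\tau\ge2n^{-C}$ for a suitable constant $C$. Let $\mathbb B=\{\Delta:\|\Delta\|\le\tau\}$. For $\Delta\in\mathbb B$, the data set (3) lies in $2\mathcal D$ and is a Lipschitz function of $\Delta$. Let $f_\Delta$ be the predictor returned by the rule, and let $\mu_\Delta$ be a measure given by Proposition 1.

**Part 2: A continuous approximation.** Suppose the conclusion fails. The map $\Gamma$ uses finitely many test points, so there is $r_0>0$ such that $f_\Delta$ and $f_{\Delta'}$ differ by at most $\tau$ at all of them whenever $\|\Delta-\Delta'\|<r_0$. For such pairs,

$$
\|\Gamma(f_\Delta)-\Gamma(f_{\Delta'})\|\le4n\tau/g\le K\sqrt\tau.
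$$

Cover $\mathbb B$ by finitely many open balls of radius $r_0$ with centers in $\mathbb B$. Average the values of $\Gamma(f_\Delta)$ at the centers with a subordinate partition of unity. This gives a continuous map $\widetilde\Gamma$ on $\mathbb B$ with $\|\widetilde\Gamma(\Delta)-\Gamma(f_\Delta)\|\le K\sqrt\tau$. By Proposition 1,

$$
\|\widetilde\Gamma(\Delta)-G(\mu_\Delta)\|\le2K\sqrt\tau.\tag{7}
$$

**Part 3: The fixed point.** Put $V(\Delta)=G^\circ-\widetilde\Gamma(\Delta)$. The map

$$
\Delta\longmapsto\frac{\tau V(\Delta)}{\max\{1,\|V(\Delta)\|\}}
$$

is continuous from $\mathbb B$ to itself. By Brouwer's theorem, it has a fixed point $\Delta$. At this point, Proposition 1 and (7) give

$$
\tau\min\{\|V\|^2,\|V\|\}=\langle\Delta,V\rangle\le K\tau^2+2K\tau^{3/2}\le3K\tau^{3/2}=\tau\delta^2/4.
$$

Since $\delta\le1$, we get $\|V\|\le\delta/2$. Using (7) again,

$$
\|G(\mu_\Delta)-G^\circ\|\le\delta/2+\delta^2/6\le\delta.
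$$

By Lemma 2, $\mu_\Delta$ has at least $T$ atoms. It has at most $m<T$, a contradiction.

Finally, a continuous function on the compact set $\mathcal D$ is uniformly continuous. Hence the rule is not stable. $\blacksquare$

### A.3 Proof of Theorem 3

We may assume $m\le2(D+n)$, since further neurons can be set to zero. Put

$$
A=\frac n\beta,\qquad\zeta=\frac\varepsilon{8nA}.
$$

Below, *polynomial* means bounded by a fixed power of $n/(\beta\varepsilon)$.

**Part 1: A dictionary determined by the Gram matrix.** Let $\Sigma=XX^\top$, and define

$$
P=X^\top(\Sigma+\zeta^2I)^{-1/2},\qquad M=XP=\Sigma(\Sigma+\zeta^2I)^{-1/2}.
$$

The singular value decomposition gives

$$
\|P\|_{\rm op}\le1,\qquad\|M\|_{\rm op}\le\sqrt n,\qquad\|M-\Sigma^{1/2}\|_{\rm op}\le\zeta.
$$

A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Hence $M$ is $(2\sqrt n/\zeta)$-Lipschitz in $X$, and $P$ has a polynomial Lipschitz constant.

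Let $(z_a,s_a)_{a\in[N]}$ list all pairs consisting of a point in a $\zeta$-net of the unit sphere of $\mathbb R^n$ and a sign. We may take $N\le2(3/\zeta)^n$. Put $\phi_a=s_a\sigma(Mz_a)$, so that $\|\phi_a\|\le\sqrt n$, and define

$$
F(\mu)=\tfrac12\Big\|\sum_a\mu_a\phi_a-y\Big\|^2+\beta\|\mu\|_1,\qquad\mu\in\mathbb R^N_{\ge0}.
$$

We claim that some $\mu^*$ satisfies

$$
\|\mu^*\|_1\le A,\qquad F(\mu^*)\le\mathcal P^*+\varepsilon/4.\tag{8}
$$

Take an optimal network $\theta$. Its loss is at most $n/2$, so $R(\theta)\le A/2$ and its residual has norm at most $\sqrt n$. Write $X=\Sigma^{1/2}O$ with $\|O\|_{\rm op}\le1$. For each neuron with $\alpha_jOu_j\neq0$, add mass $|\alpha_j|\|Ou_j\|$ to an index $a$ with $s_a=\operatorname{sign}\alpha_j$ and $z_a$ within $\zeta$ of $Ou_j/\|Ou_j\|$.

The total mass is at most $R(\theta)$. The output changes by at most $2\sqrt n\,\zeta$ per unit of mass, hence by at most $\sqrt nA\zeta$. The loss therefore increases by at most $2nA\zeta=\varepsilon/4$. This proves (8).

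**Part 2: A perturbed convex program.** Set

$$
H=\log(4N),\qquad\eta=\frac\varepsilon{4AH},\qquad Q=\frac{10n^2}\zeta,\qquad\omega=\frac\eta{12}\Big(\frac\eta{3Q}\Big)^{\frac{D+n}{m-D-n}},\qquad\kappa=\frac\omega A.
$$

Draw independent standard exponential variables $E_1,\dots,E_N$. For each data set, let $\widehat\mu$ be the unique minimizer over $\mathbb R^N_{\ge0}$ of

$$
\widetilde F(\mu)=F(\mu)-\eta\sum_aE_a\mu_a+\frac\kappa2\|\mu\|^2.
$$

The event $\mathcal E=\{\max_aE_a\le H\}$ has probability at least $3/4$. On $\mathcal E$, we have $\eta E_a\le\beta/2$ for all $a$. Comparison with $\mu=0$ then gives $\|\widehat\mu\|_1\le A$ and $\|\lambda\|\le\sqrt n$, where $\lambda=y-\sum_a\widehat\mu_a\phi_a$. Comparison with $\mu^*$ gives

$$
F(\widehat\mu)\le F(\mu^*)+\eta HA+\kappa A^2/2\le\mathcal P^*+3\varepsilon/4.\tag{9}
$$

**Part 3: Sparsity on all data sets.** The optimality conditions read

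$$
\langle\lambda,\phi_a\rangle+\eta E_a=\beta+\kappa\widehat\mu_a\quad\text{if }\widehat\mu_a>0,\qquad\langle\lambda,\phi_a\rangle+\eta E_a\le\beta\quad\text{otherwise}.
$$

On $\mathcal E$, every index in the support of $\widehat\mu$ therefore has a score $\langle\lambda,\phi_a\rangle+\eta E_a$ within $\omega$ of the maximum.

By a QR decomposition, $\Sigma=LL^\top$, where $L\in\mathbb R^{n\times r}$ vanishes above the diagonal and $\|L\|\le\sqrt n$. Such a matrix has exactly $D$ free entries. The vector $(\langle\lambda,\phi_a\rangle)_a$ is a function of $(L,\lambda)$, which lies in a ball of radius $\sqrt{2n}$ in $\mathbb R^{D+n}$. Each coordinate of this function is $(3n/\zeta)$-Lipschitz. The possible vectors thus admit a deterministic $\omega$-net, in the maximum norm, of size at most $(Q/\omega)^{D+n}$.

Suppose that $\mathcal E$ holds and that $\widehat\mu$ has more than $m$ nonzero entries on some data set. Then, for some net vector $b$, more than $m$ of the numbers $b_a+\eta E_a$ lie within $3\omega$ of their maximum. By Lemma 3, the probability of this is at most

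$$
\Big(\frac Q\omega\Big)^{D+n}\Big(\frac{3\omega}\eta\Big)^m=\Big(\frac{3Q}\eta\Big)^{D+n}\Big(\frac{3\omega}\eta\Big)^{m-D-n}=4^{-(m-D-n)}\le\frac14.
$$

We can therefore fix $(E_a)$ so that $\mathcal E$ holds and $\widehat\mu$ has at most $m$ nonzero entries throughout $\mathcal D$.

**Part 4: Dependence on the data.** Let primes refer to a second data set, and put $q=\widehat\mu'-\widehat\mu$. Strong convexity and the two optimality conditions give

$$
\kappa\|q\|^2\le\langle\nabla\widetilde F(\widehat\mu')-\nabla\widetilde F(\widehat\mu),q\rangle\le\langle\nabla\widetilde F(\widehat\mu')-\nabla\widetilde F'(\widehat\mu'),q\rangle.
$$

The vector $q$ has at most $2m$ nonzero entries, so $\|q\|_1^2\le2m\|q\|^2$. Consequently,

$$
\|q\|_1\le\frac{2m}\kappa\big\|\nabla\widetilde F(\widehat\mu')-\nabla\widetilde F'(\widehat\mu')\big\|_\infty.
$$

The data enter the $a$-th coordinate of the gradient only through $\langle\phi_a,\sum_b\mu_b\phi_b-y\rangle$. For $\|\mu\|_1\le A$, this has a polynomial Lipschitz constant in $(X,y)$. Thus $\widehat\mu$ is Lipschitz into $\ell_1$, with constant at most a polynomial times $1/\omega$.

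**Part 5: The network.** Apply Lemma 4 with $\nu=\varepsilon/(16nm)$. Let $\chi(t)=t/\sqrt{\max\{t,\nu\}}$. This function is $\nu^{-1/2}$-Lipschitz on $[0,\infty)$ and satisfies $t-\nu\le\chi(t)^2\le t$. Define the rule by

$$
(u_j,\alpha_j)=\sum_a\chi\big(t_{ja}(\widehat\mu)\big)\,(Pz_a,\ s_a),\qquad j\in[m].
$$

Each sum has at most one nonzero term. Since $\|Pz_a\|\le1$, the loss of this network is at most $F(\bar\mu)$, where $\bar\mu_a=\sum_j\chi(t_{ja}(\widehat\mu))^2$.

We have $0\le\bar\mu\le\widehat\mu$. The allocation loses at most $\nu$ for each nonzero entry of $\widehat\mu$, and $\chi$ loses at most $\nu$ for each neuron. Hence $\|\widehat\mu-\bar\mu\|_1\le2m\nu$. By (9),

$$
F(\bar\mu)\le F(\widehat\mu)+2nm\nu+2nm^2\nu^2\le\mathcal P^*+\varepsilon.
$$

By Part 4, Lemma 4 and the Lipschitz bound on $P$, the rule has Lipschitz constant at most a polynomial times $1/\omega$. The definition of $\omega$ gives the stated bound.

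If $X$ is fixed, the net in Part 3 only has to cover $\lambda\in\mathbb R^n$. The proof then goes through with $D=0$. $\blacksquare$

### A.4 Proof of Theorem 1

Theorem 3 gives a Lipschitz rule at width $D+n+1$ for every accuracy, and such a rule is stable. Theorem 2 gives $m_{\rm st}\ge T$. Finally, $D-T=2n-d+1$ if $d\le n$, and $D-T=n$ if $d>n$. In both cases $T\ge D-2n$. $\blacksquare$

### A.5 Proof of Corollary 1

Let $\varepsilon=\frac12\beta n^{-C}$, and let $\ell_j(X,y)$ be the loss of $\mathcal A_j(X,y)$. Choose weights $\pi_j$ that sum to one and are proportional to $\sigma(\varepsilon+\min_i\ell_i-\ell_j)$. They are continuous in the data.

Concatenate the networks $\sqrt{\pi_j}\,\mathcal A_j(X,y)$. This averages both their predictions and their penalties with the weights $\pi_j$. By convexity of the squared loss, the result has loss at most $\sum_j\pi_j\ell_j\le\mathcal P^*+2\varepsilon$. It is a stable rule of width $Jm$, so Theorem 2 gives $Jm\ge T$. $\blacksquare$

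## B Proofs of intermediate results

### B.1 Proof of Lemma 1

Let $\gamma=1/(2n)$. Then $B\gamma\le1/2$ and $\frac95\sin^2(\gamma/2)\ge g$. For $w=w(t,\xi)$, direct computation gives

$$
\langle x_0,w\rangle\ge\tfrac9{10}\cos\tfrac12-\tfrac1{10}>\tfrac12,
$$

$$
\langle x_b,w\rangle=\tfrac95\sin\big((t-b+\tfrac12)\gamma\big)\sin\tfrac\gamma2,\qquad\langle x_{B+l},w\rangle=\frac{2\xi_l-1}{5k}.
$$

These formulas give the stated signs and margins. Write $x_S=\sum_{i\in S}x_i$. Telescoping gives $x_{S(w)}=w$, so $h(w)=1$.

For the second claim, $h\ge0$ is clear. We have $h(v)=\langle x_S,v\rangle$, where $S=\{i:\langle x_i,v\rangle>0\}$. If $S=S(w)$ for a grid point $w$, then $1-h(v)=\frac12\|v-w\|^2$, which suffices. For every other $S$, we show that $\|x_S\|\le1-g$. This suffices because $\operatorname{dist}(v,\mathcal G)\le2$.

If $0\notin S$, then

$$
\|x_S\|^2\le(B\gamma)^2+4kc^2\le\tfrac14+\tfrac25\le(1-g)^2.
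$$

Otherwise $0\in S$, and $S\cap[B]=\{b_1<\dots<b_t\}$ differs from $[t]$. Let $\xi_l=1$ exactly when $B+l\in S$. Then $x_S$ and $w(t,\xi)$ have the same last $k$ coordinates. With $q_b=p_b-p_{b-1}$, their first two coordinates are $p_0+\sum_{j\le t}q_{b_j}$ and $p_0+\sum_{j\le t}q_j$. We compare the squared norms term by term.

- The product $\langle q_b,q_{b'}\rangle=\|q_1\|^2\cos((b-b')\gamma)$ decreases in $|b-b'|$, and $|b_j-b_{j'}|\ge|j-j'|$.
- We have $\langle p_0,q_b\rangle-\langle p_0,q_{b+1}\rangle=\frac{18}5\cos(b\gamma)\sin^2(\gamma/2)\ge g$. Also $b_j\ge j$ for all $j$, and $b_t>t$.

Hence $\|x_S\|^2\le1-2g\le(1-g)^2$. $\blacksquare$

### B.2 Proof of Lemma 2

Let $\delta=\|G(\mu)-G^\circ\|$, and identify grid points with pairs $(t,\xi)$. Define

$$
a_b=\mu\{t=b\},\qquad a_{bl}=\mu\{t=b,\ \xi_l=1\},\qquad a'_{ll'}=\mu\{\xi_l=\xi_{l'}=1\}.
$$

We first recover these masses from $G(\mu)$. The sum of $\mu(w)w$ over $\{t=b\}$ equals $G_b-G_{b+1}$ for $b<B$, and $G_B$ for $b=B$. Its first two coordinates are $a_bp_b$, and its $l$-th cube coordinate is $c(2a_{bl}-a_b)$. The $l$-th and $l'$-th cube coordinates of $G_{B+l}$ sum to $2c\,a'_{ll'}$. Each of these masses is therefore within $O(\sqrt n\,\delta)$ of its value under $\mu^\circ$.

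Next we bound the mass outside $\mathcal C$. Write $|\xi|=\sum_l\xi_l$. Then

$$
\int\frac{(|\xi|-1)(|\xi|-2)}2\,d\mu=\sum_{l<l'}a'_{ll'}-\sum_{b,l}a_{bl}+\sum_ba_b,
$$

$$
\int_{\{t\ge1\}}(|\xi|-1)\,d\mu=\sum_{b\ge1}\Big(\sum_la_{bl}-a_b\Big).
$$

Both integrals vanish under $\mu^\circ$, so both are $O(n^{5/2}\delta)$.

The first integrand is zero when $|\xi|\in\{1,2\}$ and at least one otherwise. Hence $\mu\{|\xi|\notin\{1,2\}\}=O(n^{5/2}\delta)$. The second integrand is negative only when $|\xi|=0$, where it equals $-1$. Hence $\mu\{t\ge1,\ |\xi|=2\}=O(n^{5/2}\delta)$ as well. Together these give $\mu(\mathcal G\setminus\mathcal C)=O(n^{5/2}\delta)$.

Up to errors of this order, we now have

$$
\mu(b,e_l)=a_{bl}\ \ (b\ge1),\qquad\mu(0,e_l+e_{l'})=a'_{ll'},\qquad\mu(0,e_l)=a_{0l}-\sum_{l'\ne l}\mu(0,e_l+e_{l'}).
$$

These identities are exact for $\mu^\circ$. Thus $|\mu(w)-1/T|=O(n^{7/2}\delta)$ for every $w\in\mathcal C$. Since $T\le n^2$, the claim follows for a small enough $c_0$. $\blacksquare$

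### B.3 Proof of Lemma 3

We may assume $N>m$. Condition on the set of indices of the $m$ largest values, and on all the remaining values. Let $t$ be the largest remaining value. By memorylessness, the top $m$ values are conditionally independent, and the one with index $a$ is distributed as $\max\{t,b_a\}$ plus a standard exponential variable. The event requires all of them to be at most $t+p$. Its conditional probability is at most $(1-e^{-p})^m\le p^m$. $\blacksquare$

### B.4 Proof of Lemma 4

Lay consecutive intervals $[\ell_a,\ell_{a+1}]$ on the real line, with

$$
\ell_1=0,\qquad\ell_{a+1}-\ell_a=\Big(1+\frac1m\Big)\min\{1,\mu_a/\nu\}.
$$

For each integer $j$, set

$$
c_{ja}=\sigma\big(\min\{1,\ m(j-\ell_a),\ m(\ell_{a+1}-j)\}\big),\qquad t_{ja}=\mu_ac_{ja}.
$$

The intervals have disjoint interiors, which gives the first property.

If $\mu_a\ge\nu$, then $c_{ja}$ is $m$ times the length of $[j-\frac1m,j]\cap[\ell_a,\ell_a+1]$. Hence $\sum_{j\in\mathbb Z}c_{ja}=1$. Shortening the interval can only reduce this sum. If $\mu$ has at most $m$ nonzero entries, all the intervals lie in $[0,m+1]$, so only $j\in[m]$ contribute. This gives the second property.

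Passing from $\mu$ to $\mu'$ moves each endpoint by at most $2\|\mu-\mu'\|_1/\nu$. Each $t_{ja}$ therefore changes by at most $(1+2mA/\nu)\|\mu-\mu'\|_1$. For fixed $j$, at most two indices $a$ contribute to the sum in the third property, which follows. $\blacksquare$
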